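\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Z}{\mathcal Z}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\jit}{\mathrm{jit}}

\title{How Many Replications Does Low Rank Save in Route Choice?\\
Sharp Worst-Case Bounds under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose the costs of $d$ edges lie in a known $k$-dimensional subspace with incoherence $\mu$. Aldridge-Krawciw and Aldridge showed that, in mean squared error, projecting an average of noisy replications onto this subspace is worth at least $d/(\mu k)$ times as many replications. We determine how much of that factor is guaranteed for the route that is then chosen. Assume i.i.d.\ Gaussian noise and a set of $N$ permitted routes, each with $L$ edges. Projecting and then adding a little fresh noise saves a factor of order $d/(\mu kL\log N)$ on every instance, up to a small tolerance (Theorem~\ref{thm:guarantee}). There are route sets on which no rule saves more than a constant times this (Theorem~\ref{thm:sharp}). The reason is that minimizing over many routes already averages the noise. In one example with $k=\mu=1$ and $d=2L^2$, projection divides the squared error by $d$, yet the plain average with a constant times as many replications matches every rule, both in regret and in the probability of a suboptimal route. On the square grid with a suitable list of permitted routes, the saving is $O(\log^3d)$ (Theorem~\ref{thm:grid}). For every $\epsilon>0$ it can be at most $d^\epsilon$ on a constrained route set that is solvable in polynomial time (Theorem~\ref{thm:poly}).
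\end{abstract}

\section{Introduction}

A planner who simulates a network several times can average the runs and give the result to a shortest-path solver. A planner who knows that a few factors drive all edge costs can denoise the average first. It is natural to price this knowledge in replications: how many more runs does the first planner need to do as well as the second? For estimating costs, the price is a ratio of dimensions. For choosing a route, the solver changes the comparison. The minimum over a large family of routes depends a little on each of many edges, and it can fluctuate far less than the cost of any one route. The first planner therefore gets some denoising without asking for it. We measure how much, with a guarantee for every instance and examples that match it.

\subsection{Problem}

We use the setting of Aldridge-Krawciw and Aldridge \cite{source}, with Gaussian noise in place of their bounded noise. A directed acyclic graph has $d$ edges, and $\Z\subseteq\{0,1\}^d$ is a set of $N$ source-to-sink paths, which we call routes. The set $\Z$ need not contain every path. Each route has $L$ edges, and the true costs lie in a known affine subspace of dimension $k$ and incoherence $\mu$.

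Corollary~1 of \cite{source} gives a replication saving of $d/(\mu k)$ in squared error. Theorem~2 of \cite{source} bounds the probability of a suboptimal route, and the exponent of that bound improves by the same factor when the average is projected. This compares two upper bounds, so it leaves open how the decisions themselves compare. We ask for the largest $S$ such that some rule with $m$ replications is sure to decide about as well as the plain average with $Sm$ replications.

\subsection{Results}

All results assume i.i.d.\ Gaussian noise. The examples have $k=\mu=1$, so their saving in squared error is exactly $d$. The limits in items 2--4 apply to every rule, including one that knows the distribution of the costs.

\begin{enumerate}
\item \textbf{Guarantee (Thm.~\ref{thm:guarantee}).} If the plain average of $Sm$ replications selects a route with probability $p$, a randomized projection of $m$ replications selects it with probability at most $p^{1-4SL\mu k/d}$. For regret and error probability, this gives a saving of order $d/(\mu kL\log N)$ up to a small tolerance (Cor.~\ref{cor:guarantee}).
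\item \textbf{Matching examples (Thm.~\ref{thm:sharp}).} When $2L$ divides $d$ and $4\le H\le2L\log(1+d/(4L^2))$, some route set with $\log N\le H$ has saving $O(d/(LH))$. At $d=2L^2$ the saving can be $O(1)$.
\item \textbf{The grid (Thm.~\ref{thm:grid}).} On a square grid whose side is a power of two, some set of permitted routes has saving $O(\log^3d)$.
\item \textbf{Error exponent (Prop.~\ref{prop:exponent}).} At a fixed cost vector with a unique optimum, projection multiplies the true error exponent by at least $d/(2\mu kL)$. Equality occurs on the grid with all paths permitted.
\item \textbf{Polynomial-time solvers (Thm.~\ref{thm:poly}).} The saving can be at most $d^\epsilon$ on a constrained route set solved by a dynamic program of polynomial size. With all paths permitted, it can be at most $d/L^{2-\epsilon}$, where $d$ is polynomial in $L$.
\end{enumerate}

\subsection{Related work}

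\paragraph{Estimation and decisions.} The closest work is \cite{source}. That estimation error and decision error can disagree is the starting point of \cite{eg}. Basu, Nguyen and Sun \cite{bns} prove that optimizing the sample mean is admissible for linear objectives with unrestricted Gaussian means, and Yang and Yuan \cite{yy} study its limits through local minimax risk. Here the sample mean competes with a rule that has been told all but $k$ of the $d$ parameters.

\paragraph{Perturbed optimizers.} Adding noise to stabilize a combinatorial optimizer is the idea behind follow-the-perturbed-leader \cite{kv} and differentiable optimizers \cite{berthet}. Friedlander \cite{friedlander} bounds the maximum-norm stability radius of Gaussian-perturbed $0/1$ problems. Such bounds lead to additive comparisons like Proposition~\ref{prop:unequal}. Theorem~\ref{thm:guarantee} is multiplicative and holds for each route separately, so it also controls rare errors.

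\paragraph{Superconcentration.} Chatterjee \cite{chatterjee} developed the theory of Gaussian maxima with unusually small variance. Ding, Eldan and Zhai \cite[Cor.~1.9]{dez} proved that the maximum of $N$ centered Gaussian variables of unit variance has variance at least a constant times $1/\log N$. Their result limits what the construction of Lemma~\ref{lem:two} can achieve. Theorem~\ref{thm:guarantee} shows that the same limit holds for arbitrary mean costs and subspaces, and for the whole law of the optimizer. We take from Paouris and Valettas \cite{pv} the use of Ehrhard's inequality to control lower tails.

\paragraph{Random path families.} Our route lists are analyzed by the second-moment method, as in the random energy model \cite{derrida}. On the grid we use a pinned version of the unpredictable paths of \cite{bpp,hm}, which were applied to detection problems in \cite{maze}. The networks in Theorem~\ref{thm:poly} are hierarchical lattices \cite{dg} whose branching numbers are chosen level by level. Bounded fluctuations on some graphs of exponential growth were proved in \cite{bz}.

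\section{Model}

\paragraph{Costs and noise.} Let $\Pi$ be an orthogonal projector of rank $k$, and put $\rho=\max_e\Pi_{ee}=\mu k/d$. The true cost vector satisfies $c\in\bar c+\range\Pi$, where $\bar c$ and $\Pi$ are known. Each replication adds independent $N(0,I_d)$ noise, so the average of $m$ replications is $\bar y_m=c+g/\sqrt m$ with $g$ standard Gaussian. We use this formula for non-integer $m$ as well. There are $N\ge2$ routes, and except in Proposition~\ref{prop:unequal} each has exactly $L$ edges. Parallel edges are allowed.

\paragraph{Rules.} A rule is any map, possibly randomized, from the replications to a route $\hat z$. The regret of a route is $r(z)=c^\top z-\min_{z'\in\Z}c^\top z'$. For a rule that uses $m$ replications, write
\[
P(m)=\Pr(r(\hat z)>0),\qquad R(m)=\E\,r(\hat z).
\]
Three rules minimize an estimated cost over $\Z$. The \emph{plain average}, with subscript $\avg$, uses $\bar y_m$. The \emph{projection} of \cite{source} uses $\hat c_\Pi=\bar c+\Pi(\bar y_m-\bar c)$. The \emph{jittered projection} with parameter $S>0$, with subscript $\jit$, uses
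\[
\hat c_\Pi+g'/\sqrt{Sm},
\]
where $g'$ is a standard Gaussian vector drawn by the planner.

\paragraph{Notation.} The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Logarithms are natural, $\TV$ is total variation distance, and $C$ is an absolute constant that may change between occurrences. Proofs are in the appendix.

\section{Results}

\subsection{A guarantee for every instance}

\begin{theorem}[Route-by-route comparison]
\label{thm:guarantee}
Fix $c\in\bar c+\range\Pi$ and $m,S>0$. Let $p$ be the law of the route chosen by the plain average of $Sm$ replications. Let $q$ be the law of the route chosen by the jittered projection of $m$ replications with parameter $S$. Then
\[
q(z)\le p(z)^{1-\theta}\quad\text{for every }z\in\Z,\qquad\text{where }\theta=4S\rho L.
\]
\end{theorem}

No margin and no prior on $c$ are needed.

\begin{corollary}[Guaranteed saving]
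\label{cor:guarantee}
Let $s=2\sqrt{L/(Sm)}$. If $\theta<1/2$, then
\[
\TV(p,q)\le N^\theta-1,\qquad
P_\jit(m)\le N^\theta P_\avg(Sm)^{1-\theta},\qquad
R_\jit(m)\le(Ns)^{2\theta}R_\avg(Sm)^{1-2\theta}.
\]
In particular, if $\eta,\delta\in(0,1]$ and
$S\le\dfrac{\eta\,d}{16\,\mu kL\log(N/\delta)}$, then
\[
P_\jit(m)\le(1+\eta)\max\{P_\avg(Sm),\delta\},\qquad
R_\jit(m)\le(1+\eta)\max\{R_\avg(Sm),\delta s\}.
\]
\end{corollary}

The jitter cannot be dropped. Take $w$ disjoint routes, so that $d=wL$. Let $v$ equal $+1$ on the first route and $-1$ elsewhere, and set $\bar c=0$, $\Pi=vv^\top/d$ and $c=v/\sqrt{dm}$. Only the first route is suboptimal. The projection selects it with probability $\Phi(-1)>0.15$. The plain average selects it with probability at most $1/w$, whatever the number of replications.

The total variation bound has a version for routes of different lengths.

\begin{proposition}[Unequal lengths]
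\label{prop:unequal}
Suppose only that every source-to-sink path of the graph has at most $L$ edges. If $8S\rho L^2\le1$, then $\TV(p,q)\le(\sqrt2\,d)^{8S\rho L^2}-1$.
\end{proposition}

\subsection{From variance to saving}

All our limits on the saving use one construction. Let $\Z_0$ be a set of $L$-edge routes in a network with $d/2$ edges. The \emph{two-sided example} built on $\Z_0$ consists of two edge-disjoint copies with a common source and sink, and $\Z$ is the union of the two copies of $\Z_0$. Let $v$ equal $+1$ on the edges of the first copy and $-1$ on those of the second. The costs are
\[
c=\bar c+x\,v/\sqrt d,\qquad x\sim N(0,1),
\]
where $\bar c$ is a constant vector. Thus one factor makes one side of the network slower and the other faster. The covariance of $c$ is $\Pi=vv^\top/d$, so $k=\mu=1$. In these examples $P$ and $R$ include the average over $x$.

We say that the example has \emph{saving at most $S_0$} if, for every rule, every $m\ge1$ and every $S>0$,
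\begin{equation}
\label{eq:saving}
P_\avg(Sm)\le\sqrt{S_0/S}\;P(m)
\qquad\text{and}\qquad
R_\avg(Sm)\le(S_0/S)\,R(m).
\end{equation}
In particular, the plain average of $S_0m$ replications is then at least as good as every use of $m$ replications, on both criteria.

\begin{lemma}
\label{lem:two}
Let $V(\Z_0)=\Var(\max_{z\in\Z_0}g^\top z)$ for a standard Gaussian vector $g$. The two-sided example built on $\Z_0$ has saving at most $2dV(\Z_0)/L^2$. In this example the projection minimizes both $P(m)$ and $R(m)$, and it has $P(1)=1/4$.
\end{lemma}

A single route has $V=L$, which already limits the saving to $2d/L$. To go further we need families whose optimal value fluctuates less than a single route does.

\subsection{Matching examples}

A \emph{chain} of length $L$ and width $w$ consists of $L$ bundles in series, each with $w$ parallel edges.

\begin{theorem}[Limit on every rule]
\label{thm:sharp}
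Let $L,w$ be positive integers, let $d=2Lw$, and suppose
\[
4\le H\le2L\log\Big(1+\frac d{4L^2}\Big).
\]
There is a set of routes in the chain whose two-sided example has $\log N\le H$ and saving at most $Cd/(LH)$. In particular, for $w=L\ge5$ there is an example with $d=2L^2$ and saving at most $C$.
\end{theorem}

For $L\ge\sqrt d$, the upper end of the range of $H$ has order $d/L$, where the saving becomes constant. For $L\le d^{1/2-\epsilon}$ with $\epsilon$ fixed, it has order $L\log d$, and no set of $L$-edge routes has $\log N>L\log d$.

To put the guarantee and the examples on one scale, let $S^\ast$ be the supremum of those $S$ for which some rule satisfies $P(m)\le P_\avg(Sm)+1/10$ for all $m\ge1$ and all $c\in\bar c+\range\Pi$.

\begin{corollary}[Sharpness]
\label{cor:sharp}
For every set of $N$ routes with $L$ edges each and every $\Pi$,
\[
S^\ast\ge\max\Big\{1,\ \frac d{50\,\mu kL\log N}\Big\}.
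\]
In the examples of Theorem~\ref{thm:sharp}, $S^\ast\le Cd/(\mu kL\log N)$.
\end{corollary}

\subsection{The grid}

The experiments of \cite{source} are mostly on directed square grids. The grid with vertices $\{0,\dots,n\}^2$ has $d=2n(n+1)$ and $L=2n$. Its diagonal splits the edges into two mirror-image halves, which serve as the two sides.

\begin{theorem}[Polylogarithmic saving on the grid]
\label{thm:grid}
Let $n$ be a power of two. There is a set of corner-to-corner routes in the upper half of the grid that, together with its mirror image, forms a two-sided example with saving at most $C\log^3d$.
\end{theorem}

\subsection{The error exponent}

A different question is how fast the error probability decays at one fixed $c$. Let $I_\avg$ and $I_\Pi$ be the values of $\lim_{m\to\infty}-m^{-1}\log P(m)$ for the plain average and the projection. The following statement is elementary, and we include it for comparison with Theorem~2 of \cite{source}.

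\begin{proposition}[True exponents]
\label{prop:exponent}
If $c\in\bar c+\range\Pi$ has a unique optimal route, then
\[
I_\Pi\ge\frac d{2\mu kL}\,I_\avg.
\]
Equality holds for an instance with $k=\mu=1$ on the square grid with all paths permitted.
\end{proposition}

\section{Computation}

The jittered projection costs $O(dk)$ operations and one call to the solver. The route sets in Theorems~\ref{thm:sharp} and~\ref{thm:grid}, however, are random lists that may be exponentially long. One might suspect that the plain average does well only because its solver is so powerful. The next theorem rules this out.

A \emph{template} for $\Z$ is an auxiliary acyclic graph whose edges are labelled by edges of the network, so that the label sequences of its source-to-sink paths are exactly the routes. The state-expanded graphs used for constrained shortest paths have this form. Dynamic programming minimizes any cost vector over $\Z$ in time linear in the size of the template.

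\begin{theorem}[Efficiently solvable examples]
\label{thm:poly}
For every $\epsilon\in(0,1)$ there is $\alpha<\infty$ such that, for infinitely many $L$, both of the following exist.
\begin{enumerate}
\item[(a)] A two-sided example with $d=2L^2$, a template with at most $L^\alpha$ edges, and saving at most $d^\epsilon$.
\item[(b)] A two-sided example whose routes are all the paths of a series-parallel graph with $d\le L^\alpha$ edges, with $\log N\le L$ and saving at most $d/L^{2-\epsilon}$.
\end{enumerate}
\end{theorem}

In part (b), Corollary~\ref{cor:sharp} guarantees $S^\ast\ge d/(50L^2)$, so the two bounds differ by a factor $O(L^\epsilon)$.

\section{Discussion and Limitations}

The guarantee assumes Gaussian noise of equal variance, exact low rank and a known subspace. The limits on the saving apply unchanged to a subspace learned from independent past instances, since they allow the rule to know the prior.

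For the projection, the limits also extend asymptotically to i.i.d.\ bounded noise with mean zero and unit variance, a case of the model in \cite{source}. Fix the network, replace $x$ by $x/\sqrt m$, and let $m\to\infty$. By the central limit theorem and dominated convergence, $P$ and $\sqrt m\,R$ tend to their Gaussian values at $m=1$, both for the projection and for the plain average of $Sm$ replications.

In our examples all routes on the better side are optimal. The margin in \cite{source} allows such ties. At fixed $m$ and $S$, the regrets of the plain average and of the best rule are continuous in $\bar c$, so the regret comparison survives a small perturbation that breaks the ties. The comparison of error probabilities does use the ties.

The examples with constant or polylogarithmic saving restrict the permitted routes. We have not determined the worst case on the grid with all paths permitted. For two full grids in parallel, Lemma~\ref{lem:two} bounds the saving by a constant times the variance of Gaussian last-passage percolation. Finally, these are worst-case results. They do not conflict with the savings measured in \cite{source} for random factor loadings.

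\section{Conclusions}

For Gaussian noise, a known subspace and $N$ routes of length $L$, the saving that low rank guarantees depends on what is measured.

\begin{enumerate}
\item In squared error it is $d/(\mu k)$, as shown in \cite{source}.
\item In the error exponent at a unique optimum it is $d/(2\mu kL)$ (Proposition~\ref{prop:exponent}).
\item In regret and error probability at a finite budget it has order $d/(\mu kL\log N)$, up to the tolerances of Corollary~\ref{cor:guarantee}. A jittered projection attains this order, and on the examples of Theorem~\ref{thm:sharp} no rule exceeds it.
\end{enumerate}

\appendix

\section{Proofs}

\subsection{The guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:guarantee}]
Fix $z\in\Z$ and let
\[
K_z=\{u\in\mathbb R^d:(\sqrt{Sm}\,c+u)^\top(z'-z)\ge0\text{ for all }z'\in\Z\},
\qquad F(h)=\Pr(g'+h\in K_z).
\]
The set $K_z$ is convex. It has nonempty interior because $z$ is a vertex of the unit cube, so $F>0$. Ties between routes have probability zero. Since $\hat c_\Pi=c+\Pi g/\sqrt m$,
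\[
p(z)=F(0),\qquad q(z)=\E F(\sqrt S\,\Pi g).
\]
A convolution of log-concave functions is log-concave \cite{prekopa}, so $\log F$ lies below its tangent plane at $0$. Differentiating the Gaussian density gives $\nabla\log F(0)=a:=\E[g'\mid g'\in K_z]$. Using also $|\Pi_{ef}|\le\sqrt{\Pi_{ee}\Pi_{ff}}\le\rho$, we obtain
\begin{equation}
\label{eq:tangent}
q(z)\le p(z)\,\E e^{\sqrt S\,a^\top\Pi g}
=p(z)\,e^{Sa^\top\Pi a/2}
\le p(z)\,e^{S\rho\|a\|_1^2/2}.
\end{equation}

The route $z$ stays optimal if an edge outside it becomes more expensive or an edge on it becomes cheaper. Hence $a_e\ge0$ off $z$ and $a_e\le0$ on $z$. Adding the same amount to every edge changes no comparison, so $\sum_ea_e=0$. Therefore $\|a\|_1=-2a^\top z$. For $t>0$, Jensen's inequality gives
\[
e^{-ta^\top z}\le\E[e^{-tz^\top g'}\mid g'\in K_z]\le e^{t^2L/2}/p(z).
\]
Optimizing over $t$ yields $-a^\top z\le\sqrt{2L\log(1/p(z))}$. Thus $\|a\|_1^2\le8L\log(1/p(z))$, and \eqref{eq:tangent} gives the theorem.
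\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:guarantee}]
For $A\subseteq\Z$, H\"older's inequality gives $\sum_{z\in A}p(z)^{1-\theta}\le N^\theta p(A)^{1-\theta}$. Taking $A$ to be the set of suboptimal routes proves the bound on $P_\jit$. Taking $A=\Z$ gives
\[
\TV(p,q)=\sum_z(q(z)-p(z))_+\le\sum_z\big(p(z)^{1-\theta}-p(z)\big)\le N^\theta-1.
\]
For the regret, H\"older's inequality gives
\[
\sum_zp(z)^{1-\theta}r(z)
\le\Big(\sum_zp(z)r(z)\Big)^{1-2\theta}\Big(\sum_z\sqrt{p(z)}\,r(z)\Big)^{2\theta}.
\]
To be selected, $z$ must beat a fixed optimal route, and the noise in that comparison has variance at most $2L/(Sm)=s^2/2$. So $p(z)\le e^{-r(z)^2/s^2}$ and $\sqrt{p(z)}\,r(z)\le s$. This proves the bound on $R_\jit$.

The last condition on $S$ implies $\theta<1/2$ and $(N/\delta)^{2\theta}\le e^{\eta/2}\le1+\eta$. The bounds just proved increase with $P_\avg$ and $R_\avg$. Replacing these by $\max\{P_\avg,\delta\}$ and $\max\{R_\avg,\delta s\}$ gives the final claims.
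\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unequal}]
Inequality \eqref{eq:tangent} and the signs of $a$ did not use equal lengths. An edge on no source-to-sink path has $a_e=0$ and can be ignored. Let the depth of a vertex be the largest number of edges on a path from the source to it. Let $\ell_e\ge1$ be the increase in depth along $e$. Every route has the same value of $\ell^\top z$, and this value is at most $L$. Hence $\ell^\top a=0$, and
\[
\|a\|_1\le\sum_e\ell_e|a_e|=2\sum_{e\in z}\ell_e|a_e|\le2L\|a\|_\infty.
\]
Put $\vartheta=8S\rho L^2\le1$. By \eqref{eq:tangent} and Jensen's inequality,
$q(z)\le p(z)\,\E[e^{\vartheta\|g'\|_\infty^2/4}\mid g'\in K_z]$. The conditional expectation is at least one, so summing over $z$ gives
\[
1+\TV(p,q)\le\E e^{\vartheta\|g'\|_\infty^2/4}
\le\Big(\sum_e\E e^{(g'_e)^2/4}\Big)^\vartheta=(\sqrt2\,d)^\vartheta.\qedhere
\]
\end{proof}

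\subsection{Two-sided examples}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
A route on the wrong side has regret $2L|x|/\sqrt d$, and a route on the right side has regret zero. Consider a rule that picks the second side exactly when $x+\xi>0$, where $\xi$ is independent of $x$. It errs when $x$ lies between $0$ and $-\xi$. With $\kappa=2L\varphi(0)/\sqrt d$, integration over $x$ gives
\begin{equation}
\label{eq:sign}
P=\E\,\Phi(|\xi|)-\tfrac12\le\varphi(0)\sqrt{\E\xi^2},
\qquad
R=\kappa\,\E\big(1-e^{-\xi^2/2}\big)\le\tfrac\kappa2\,\E\xi^2.
\end{equation}

The statistic $\hat x=v^\top(\bar y_m-\bar c)/\sqrt d$ equals $x+\xi$ with $\xi\sim N(0,1/m)$. Given all the replications, $x$ is Gaussian with mean $m\hat x/(m+1)$. Choosing the side by the sign of $\hat x$ therefore minimizes both $P$ and $R$, and this is what the projection does. Hence every rule satisfies, for $m\ge1$,
\begin{equation}
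\label{eq:bayes}
P(m)\ge\frac{\arctan(m^{-1/2})}\pi\ge\frac1{4\sqrt m},
\qquad
R(m)\ge\kappa\Big(1-\frac1{\sqrt{1+1/m}}\Big)\ge\frac\kappa{4m}.
\end{equation}
The projection attains the first inequality in each chain, so it has $P(1)=1/4$.

Now consider the plain average of $Sm$ replications. Let $T_i$ be the minimum of $g^\top z$ over the routes of side $i$. The variables $T_1,T_2$ are independent and identically distributed, and by symmetry their variance is $V=V(\Z_0)$. The second side is picked exactly when $x+\xi>0$, where
\[
\xi=\frac{\sqrt d\,(T_1-T_2)}{2L\sqrt{Sm}},\qquad
\E\xi^2=\frac{S_0}{4Sm},\qquad S_0=\frac{2dV}{L^2}.
\]
Since $\varphi(0)<1/2$, comparing \eqref{eq:sign} with \eqref{eq:bayes} gives \eqref{eq:saving}.
\end{proof}

The next lemma reduces a variance bound to an estimate of the upper tail.

\begin{lemma}
\label{lem:tail}
Let $T=\max_{z\in\Z_0}g^\top z$. If $\Pr(T\ge u)\ge1/9$, then $\Var T\le C\,\E(T-u)_+^2$.
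\end{lemma}

\begin{proof}
For a convex function $T$ of a standard Gaussian vector, Ehrhard's inequality implies that $t\mapsto\Phi^{-1}(\Pr(T\le t))$ is concave \cite{ehrhard,pv}. Here this function is finite and tends to $\pm\infty$ at $\pm\infty$. Its inverse $f$ is therefore convex and increasing, and $T$ has the law of $f(G)$ with $G\sim N(0,1)$.

Write $M=\E(T-u)_+^2$. Since $\bar\Phi(2)<1/9$, we have $f(2)\ge u$, and so $(f(3)-f(2))^2\,\bar\Phi(3)\le M$. For $G\ge2$ we have $0\le f(G)-f(2)\le(f(G)-u)_+$. For $G\le2$, convexity gives $0\le f(2)-f(G)\le(2-G)(f(3)-f(2))$. Thus
\[
\Var T\le\E(f(G)-f(2))^2\le M+5M/\bar\Phi(3).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:list}
Let $z,z'$ be independent draws from a distribution on $L$-edge routes. Suppose $\beta\ge L^{-1/2}$ and $\E e^{2\beta^2z^\top z'}\le2$. Then the support contains a set $\Z_0$ with $\log(2|\Z_0|)\le4\beta^2L$ and $V(\Z_0)\le C/\beta^2$.
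\end{lemma}

\begin{proof}
Put $\lambda=\beta\sqrt L\ge1$, $p=\bar\Phi(\lambda)$ and $n=\lceil1/p\rceil$. Then $1\le np\le2$. The standard bound $p\ge\varphi(\lambda)/(2\lambda)$ gives $\log(2n)\le4\lambda^2$. Draw routes $z_1,\dots,z_n$ independently of each other and of $g$, and let $X$ count the indices $i$ with $g^\top z_i\ge\beta L$. Then $\E X=np$.

Let $Q(\tau)$ be the probability that two standard normal variables with correlation $\tau\in[0,1]$ both exceed $\lambda$. Plackett's identity \cite{plackett} is the equality in
\[
Q(\tau)=p^2+\int_0^\tau\frac{e^{-\lambda^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,dt
\le p^2+\frac\tau4\,e^{-\lambda^2+\tau\lambda^2}.
\]
The inequality uses $1/(1+t)\ge1-\tau$ and $\arcsin\tau\le\pi\tau/2$. Since $e^{-\lambda^2}\le8\pi\lambda^2p^2$ and $y\le e^{y-1}$,
\[
Q(\tau)\le p^2\big(1+2\pi\tau\lambda^2e^{\tau\lambda^2}\big)\le4p^2e^{2\tau\lambda^2}.
\]
For routes $z,z'$ the correlation is $\tau=z^\top z'/L$, so $\tau\lambda^2=\beta^2z^\top z'$. The hypothesis now gives $\E X^2\le np+8(np)^2\le9(np)^2$. By Cauchy--Schwarz, $\Pr(X>0)\ge1/9$.

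Fix a realization $\Z_0=\{z_1,\dots,z_n\}$ for which $T=\max_ig^\top z_i$ satisfies $\Pr(T\ge\beta L)\ge1/9$. For $t\ge0$, a union bound gives
\[
\Pr(T\ge\beta L+t)\le n\bar\Phi(\lambda+t/\sqrt L)\le np\,e^{-\beta t}\le2e^{-\beta t}.
\]
So $\E(T-\beta L)_+^2\le4/\beta^2$, and Lemma~\ref{lem:tail} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take the uniform distribution on the paths of the chain and $\beta^2=H/(4L)$. The assumptions on $H$ say that $\beta^2L\ge1$ and $e^{2\beta^2}\le1+w/(2L)$. The overlap of two independent paths is binomial with parameters $L$ and $1/w$, so
\[
\E e^{2\beta^2z^\top z'}=\Big(1+\frac{e^{2\beta^2}-1}w\Big)^L\le e^{1/2}<2.
\]
Lemma~\ref{lem:list} gives $\log N\le H$ and $V(\Z_0)\le CL/H$. Lemma~\ref{lem:two} then bounds the saving by $Cd/(LH)$. For $w=L\ge5$, take $H=2L\log(3/2)\ge4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
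The plain average itself shows that $S^\ast\ge1$. For $S=1/(50\rho L\log N)$ we have $\theta<1/2$, and Corollary~\ref{cor:guarantee} gives $\TV(p,q)\le e^{0.08}-1<1/10$.

Suppose an example has saving at most $S_0$, and let $S\ge4S_0$. By \eqref{eq:saving} and \eqref{eq:bayes}, every rule has $P(1)-P_\avg(S)\ge P(1)/2\ge1/8$ on average over $x$. The difference therefore exceeds $1/10$ at some $c$, and $S^\ast\le4S_0$. Apply Theorem~\ref{thm:sharp} and $\log N\le H$.
\end{proof}

\subsection{The grid and the exponent}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Write $L=2^J$. Describe a grid path by its height $h(t)$, the number of upward steps minus the number of rightward steps among the first $t$. A path with $h\ge0$ uses only edges of the upper half.

For each dyadic interval $I=[i,i']\subseteq[0,L]$ of length at least $2$, let $\Lambda_I(t)=(\min\{t-i,i'-t\})_+$. Let the variables $U_I$ be independent and uniform on $[0,1]$, and set
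\[
f(t)=\frac1J\sum_IU_I\Lambda_I(t).
\]
There are $J$ interval lengths, so $f$ is $1$-Lipschitz. It is nonnegative and vanishes at $0$ and $L$. For integer $t$, let $h(t)$ be the unique integer in $(f(t)-1,f(t)+1]$ with the parity of $t$. Then $h\ge0$ and $h(0)=h(L)=0$. Consecutive values differ by an odd number of absolute value less than $3$. So $h$ is a random route in the upper half.

Fix any route $h'$, and let $M$ count the $t\in\{1,\dots,L\}$ with $h(t)=h'(t)$. The two routes share at most $M$ edges. For an integer $0\le s<L$, let $\mathcal F_s$ be generated by the $U_I$ whose interval starts strictly before $s$. The values $h(0),\dots,h(s)$ are $\mathcal F_s$-measurable.

The binary expansion of $L-s$ splits $[s,L]$ into at most $J$ dyadic intervals. Let $t$ be an integer in the interior of one of them, $I$. The event $h(t)=h'(t)$ confines $f(t)$ to an interval of length $2$. The variable $U_I$ is not among those that generate $\mathcal F_s$, so conditioning on all the other coefficients gives
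\[
\Pr(h(t)=h'(t)\mid\mathcal F_s)\le2J/\Lambda_I(t).
\]
These bounds sum to at most $4J\sum_{i\le L/2}1/i\le4J^2$ over the interior of $I$. The right endpoint of $I$ adds at most one. Hence
\[
\sum_{t>s}\Pr(h(t)=h'(t)\mid\mathcal F_s)\le J(4J^2+1)\le5J^3.
\]

We finish as in Khasminskii's lemma. Expand $\binom Mj$ as a sum over meeting times $t_1<\dots<t_j$, and condition successively on $\mathcal F_{t_{j-1}},\dots,\mathcal F_{t_1},\mathcal F_0$. This gives $\E\binom Mj\le(5J^3)^j$. Define $\beta$ by $e^{2\beta^2}=1+1/(10J^3)$. Then
\[
\E e^{2\beta^2M}=\sum_{j\ge0}(10J^3)^{-j}\,\E\binom Mj\le2.
\]
If $\beta^2L\ge1$, Lemma~\ref{lem:list} gives a set with $V(\Z_0)\le C/\beta^2\le CJ^3$. Otherwise a single route has $V=L<1/\beta^2$. Since $d\le L^2$, Lemma~\ref{lem:two} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exponent}]
Let $z^\ast$ be the optimal route. For either rule, $P(m)$ lies between the largest and the sum of the probabilities that a given route beats $z^\ast$. These are Gaussian tails, so
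\[
I_\avg=\min_{z\ne z^\ast}\frac{r(z)^2}{2\|z-z^\ast\|^2},\qquad
I_\Pi=\min_{z\ne z^\ast}\frac{r(z)^2}{2\|\Pi(z-z^\ast)\|^2},
\]
where a zero denominator gives $+\infty$. For $u=z-z^\ast$ we have $\|u\|_1=\|u\|^2\le2L$. Hence $\|\Pi u\|^2\le\rho\|u\|_1^2\le2\rho L\|u\|^2$, which proves the inequality.

On the grid, let $v$ be $+1$ above the diagonal and $-1$ below it. Let $\bar c$ be zero on the two boundary paths and a large constant on all other edges. Take $\Pi=vv^\top/d$ and $c=\bar c+v$. The lower boundary path is optimal, and both minima are attained at the upper one. There $\|u\|^2=2L$ and $\|\Pi u\|^2=4L^2/d$, so $I_\Pi/I_\avg=d/(2L)$.
\end{proof}

\subsection{Efficiently solvable examples}

Let $J$ be a large integer, $\ell=J^5$ and $L=\ell\,2^J$, so that $L\le e^J$. Let $\Gamma_0$ be a path with $\ell$ edges. We call its copies \emph{segments}. For $0\le j<J$, let $\Gamma_j'$ be two copies of $\Gamma_j$ in series, and let $\Gamma_{j+1}$ be $b_j$ copies of $\Gamma_j'$ in parallel. The integers $b_j$ are chosen below. Every path of $\Gamma_j$ has $\ell\,2^j$ edges.

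Consider the chain of length $L$ and width $L$, with standard Gaussian edge weights $g$. Label each edge in layer $t$ of $\Gamma_j$ or $\Gamma_j'$ by an independent uniform edge of bundle $t$, and give it the weight of its label. Let $X_j$ and $Y_j$ be the largest path weights in $\Gamma_j$ and $\Gamma_j'$. Unless we condition, probabilities are over both the labels and $g$.

The two halves of $\Gamma_j'$ use different bundles, so $Y_j$ is a sum of two independent copies of $X_j$. Parallel copies of $\Gamma_j'$ share $g$. The next lemma shows that they are nevertheless close to independent.

\begin{lemma}
\label{lem:spread}
Fix an integer $b\ge1$. For all sufficiently large $J$, the following holds whenever $j<J$ and $b_0,\dots,b_{j-1}\le b$. For every piecewise linear $1$-Lipschitz function $\psi$,
\[
\Var\big(\E[\psi(Y_j)\mid g]\big)\le4.
\]
\end{lemma}

\begin{proof}
Select a heaviest path of $\Gamma_j'$, breaking ties by a fixed order of the paths. Let $\pi_e(g)$ be the probability, given $g$, that the selected path carries the label $e$. Then $\sum_e\pi_e\le L$. For almost every $g$, the derivative of $\E[\psi(Y_j)\mid g]$ in $g_e$ is at most $\pi_e(g)$ in absolute value. By the Gaussian Poincar\'e inequality, the variance is at most $\E\sum_e\pi_e^2$.

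Put $B=3\sqrt J$. Call $g$ good if $\|g\|_\infty\le B$ and the weights in each bundle have empirical variance at least $1/2$. Gaussian and chi-squared tail bounds show that $g$ fails to be good with probability at most $2L^2e^{-9J/2}+Le^{-L/C}\le1/L$. Since $\sum_e\pi_e^2\le L$ always, such $g$ contribute at most one. It remains to show that $\pi_e\le3/L$ for every good $g$ and every $e$.

Fix a good $g$, an edge $e$ in bundle $t$, and a segment that crosses layer $t$. Let $W$ be the total weight of its $\ell-1$ edges outside layer $t$. We claim that
\begin{equation}
\label{eq:shift}
\Pr(W\ge y\mid g)\le2\,\Pr(W\ge y+3B\mid g)+(2b)^{-J}
\qquad\text{for all }y.
\end{equation}
We use the following case of \cite[Prop.~4.5]{cfs}. If $\widetilde W$ has unit variance and is a sum of independent centered variables bounded by $\kappa$, then for $x\ge0$,
\[
\Big|\frac{\Pr(\widetilde W\ge x)}{\bar\Phi(x)}-1\Big|
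\le C(1+x^3)\,\gamma\,e^{4x^3\gamma},\qquad\gamma=\kappa e^{\kappa x}.
\]
Given $g$, the variance of $W$ is at least $(\ell-1)/2$. Its standardization $\widetilde W$ therefore has $\kappa=O(J^{-2})$, and the shift by $3B$ becomes a shift by $O(J^{-2})$.

Let $x_0=\sqrt{2J\log(2b)}$. As $J\to\infty$, we have $\Pr(\widetilde W\ge x\mid g)=(1+o(1))\bar\Phi(x)$ uniformly in good $g$ and in $x\le x_0+1$. For $x\ge0$ this is the displayed bound, and for $x<0$ it is the Berry--Esseen theorem. For $x\le x_0$, a shift by $O(J^{-2})$ changes $\bar\Phi(x)$ by a factor $1+o(1)$. For $x>x_0$, the probability is at most $2\bar\Phi(x_0)\le(2b)^{-J}$. These two cases prove \eqref{eq:shift}.

Now condition also on all labels outside the segment. There is a threshold $\tau\in[-\infty,\infty)$ such that the selected path contains the segment if the segment's weight exceeds $\tau$, and avoids it if that weight is below $\tau$. The label in layer $t$ is independent of $W$. Under this conditioning,
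\begin{align*}
\Pr(\text{segment selected and labelled $e$ in layer }t)&\le\Pr(W\ge\tau-B)/L,\\
\Pr(\text{segment selected})&\ge\Pr(W\ge\tau+2B).
\end{align*}
Apply \eqref{eq:shift}, average over the outside labels, and sum over the segments that cross layer $t$. There are at most $(2b)^J$ of them, and at most one is selected. This gives $\pi_e\le(2+1)/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Define $\eta\in(0,1)$ by $(1+\eta)^2=2^{\epsilon/2}$, and put $a_j=\sqrt\ell\,(1+\eta)^j$. We find a bound $b$ that depends only on $\eta$ and, for large $J$, integers $b_j\le b$ and numbers $u_j$ such that
\begin{equation}
\label{eq:invariant}
\Pr(X_j\ge u_j)\ge\tfrac34,\qquad
\Pr(X_j\ge u_j+t)\le20\,e^{-t/a_j}\quad(t\ge0)
\end{equation}
for $0\le j\le J$. Since $X_0\sim N(0,\ell)$, this holds at $j=0$ with $u_0=-\sqrt\ell$.

\emph{Choice of $b_j$.} Assume \eqref{eq:invariant} at level $j<J$. Put $X=(X_j-u_j)/a_j$ and $Y=(Y_j-2u_j)/a_j$. Integrating the tail bound gives $\E e^{X/(1+\eta/2)}\le1+40/\eta\le41/\eta$. As $Y$ is a sum of two independent copies of $X$,
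\[
\Pr(Y\ge0)\ge\tfrac9{16},\qquad
\Pr(Y\ge t)\le(41/\eta)^2\,e^{-t/(1+\eta/2)}.
\]
Consider $t\mapsto e^{t/(1+\eta)}\Pr(Y\ge t)$ on $[0,\infty)$. This function is continuous because $Y$ has no atoms. It is at least $9/16$ at zero, and it is less than $9/16$ beyond a point $t_\eta$ that depends only on $\eta$. Let $t^\ast\le t_\eta$ be a maximizer and put $p=\Pr(Y\ge t^\ast)$. Then
\begin{equation}
\label{eq:touch}
p\ge p_\eta:=\tfrac9{16}e^{-t_\eta},\qquad
\Pr(Y\ge t^\ast+t)\le p\,e^{-t/(1+\eta)}\quad(t\ge0).
\end{equation}
Set $b_j=\lceil6/p\rceil$, $b=\lceil6/p_\eta\rceil$ and $u_{j+1}=2u_j+(t^\ast-1)a_j$. Then $b_j\le b$ and $6\le b_jp\le7$.

\emph{Second inequality of \eqref{eq:invariant}.} For $t\ge1$, a union bound and \eqref{eq:touch} give
\[
\Pr(X_{j+1}\ge u_{j+1}+ta_j)\le7e^{-(t-1)/(1+\eta)}\le20\,e^{-ta_j/a_{j+1}}.
\]
For $0\le t<1$ the last expression exceeds one, so the bound holds there too.

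\emph{First inequality of \eqref{eq:invariant}.} Let $F(g)=\E[\min\{1,(Y-t^\ast+1)_+\}\mid g]$. Then $\E F\ge p$, and Lemma~\ref{lem:spread} gives $\Var F\le4/a_j^2\le4/\ell$. By Chebyshev's inequality, $\Pr(F<p/2)\le16/(\ell p_\eta^2)\le1/8$ for large $J$. Given $g$, the $b_j$ parallel copies are independent, and each has a path of weight at least $u_{j+1}$ with probability at least $F(g)$. Hence
\[
\Pr(X_{j+1}<u_{j+1})\le\tfrac18+(1-p/2)^{b_j}\le\tfrac18+e^{-3}<\tfrac14.
\]
This completes the induction. The required size of $J$ depends only on $\eta$.

\emph{Part (a).} By \eqref{eq:invariant}, $\Pr(X_J<u_J)\le1/4$ and $\E(X_J-u_J)_+^2\le40a_J^2$. By Markov's inequality, with probability at least $1/4$ the labels satisfy both
\[
\Pr(X_J\ge u_J\mid\text{labels})\ge\tfrac12
\qquad\text{and}\qquad
\E[(X_J-u_J)_+^2\mid\text{labels}]\le160a_J^2.
\]
Fix such labels, and let $\Z_0$ be the set of label sequences of the paths of $\Gamma_J$. Lemma~\ref{lem:tail} gives
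\[
V(\Z_0)\le Ca_J^2=CJ^52^{\epsilon J/2}=o(L^\epsilon).
\]
The two-sided example has $d=2L^2$. By Lemma~\ref{lem:two}, its saving is at most $4V(\Z_0)\le d^\epsilon$ for large $J$. Two copies of $\Gamma_J$ form a template with at most $2\ell(2b)^J\le L^\alpha$ edges, where $\alpha=2+\log_2b$.

\emph{Part (b).} Discard the labels and give every edge of $\Gamma_j$ its own standard Gaussian weight. Run the same induction. Parallel copies are now independent, so the first inequality of \eqref{eq:invariant} follows directly from $(1-p)^{b_j}\le e^{-6}$. Let $\Z_0$ be the set of all paths of $\Gamma_J$. Lemma~\ref{lem:tail} again gives $V(\Z_0)=o(L^\epsilon)$. Two copies of $\Gamma_J$ in parallel have $d\le L^\alpha$ edges, and Lemma~\ref{lem:two} bounds the saving by $d/L^{2-\epsilon}$ for large $J$. Finally, the number $N_j$ of paths of $\Gamma_j$ satisfies $N_0=1$ and $N_{j+1}\le bN_j^2$. So $\log N\le\log2+2^J\log b\le L$ for large $J$.
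\end{proof}

\end{document}
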